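\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\tr}{tr}

\title{A Square-Root Law for Error Amplification behind Defense Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
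A defense filter confines the attacks on a partially observed linear system to $e$ channels. When each step is attacked with probability $p<0.5$, the existing guarantee for learning $k$ Markov parameters multiplies the truncation error by about $(1-p)^{-k}$. It therefore converges only if $p<1-\rho$, where $\rho$ is the decay rate of the system. In this paper, we ask how much an attacker behind the filter can really amplify a small modeling or sensor error. For fixed $p$ and $k/e\to\infty$, the minimax amplification is
\[
\exp\Big((1+o(1))\sqrt{ek\log\tfrac{1}{1-p}}\Big).
\]
Two convex programs attain this factor for the whole Markov parameter matrix, even if the attacker knows all inputs in advance. A noise-shaping attack shows that no estimator and no input design can improve the exponent. We also show that the constrained $\ell_2$-norm estimator does not need the condition $p<1-\rho$.
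\end{abstract}

\section{Introduction}

An attacker can harm system identification by corrupting samples. It can also correlate its signal with the probing input, so that the response to the input is hard to tell from the response to the attack. This second effect remains even if every attack is detected, and it determines how strongly small errors in the data are amplified in the estimate. A defense filter limits the number of channels through which the attacker can imitate the input. We study how much protection this limit provides.

Under independent zero-mean noise, least squares estimates Markov parameters at the rate $T^{-1/2}$ from a trajectory of length $T$ \citep{sarkar,oymak}. Against unfiltered attacks, the bounds of \citet{kl25a,kl25b} become small only when the attack probability does. \citet{kl26a} treat noise and attacks together, for fully observed systems and under an assumed excitation condition.

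The closest work is the defense-filter framework of \citet{kl26b}; see also \citet[Section III-B]{kl25b}. Their estimator recovers a linear image of the Markov parameter matrix with error of order $(\rho/(1-p))^s$, where $s\le k-1$ is the depth of a separability condition. Here $\rho^s$ is a truncation error, and $(1-p)^{-s}$ is an amplification factor that comes from waiting for a run of about $s$ clean steps. To our knowledge, the true size of this factor has not been studied.

In this paper, we determine it. Write $\lambda:=\log\frac1{1-p}$. Our contributions are the following:
\begin{itemize}
\item We give a two-stage convex estimator of the Markov parameter matrix itself. Up to polynomial factors, its amplification is $\exp(\sqrt{ek\lambda}+e\lambda/2)$, in place of $\exp(k\lambda)$ (Theorem~\ref{thm:upper}). The same analysis removes the condition $p<1-\rho$ for the estimator of \citet{kl26b} (Theorem~\ref{thm:original}).
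\item We construct a bounded causal attack that, together with a small sensor error, forces amplification $\exp(\sqrt{ek\lambda}-\cO(e\log(k/e)))$ around every system. This holds for every estimator, adaptive input design and horizon (Theorem~\ref{thm:lower}). The exponent $\sqrt{ek\lambda}$ is thus sharp, including its constant (Corollary~\ref{cor:law}).
\end{itemize}

The upper bound adapts the Riccati recursion for control over erasure channels \citep{elia,schenato} and the univalent-function method for polynomial inequalities \citep{dubinin}. The attack borrows from causal compensation of erasures \citep{boufounos} and from cascaded and high-order noise shaping \citep{matsuya,gunturk}. Root-exponential accuracy is known in the different problem of quantizing frame expansions \citep{krahmer}.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $[a;b]$ denotes vertical stacking. For a sequence $a$, let $|a|_{q,\mathcal J}:=(\frac1T\sum_{t\in\mathcal J}\|a_t\|^q)^{1/q}$. We omit $\mathcal J$ when it consists of all $0\le t<T$ for which $a_t$ is defined. For a positive $2\pi$-periodic function $\varphi$, let $\cI(\varphi):=\frac1{2\pi}\int_0^{2\pi}\log\varphi$. The notation $\tilde\cO$ suppresses logarithms. The letter $e$ always denotes the number of attack channels.

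\textbf{Outline.} Section~\ref{sec:form} describes the model and the estimators. Section~\ref{sec:analysis} contains the upper and lower bounds, and Section~\ref{sec:con} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

We use the model of \citet{kl26b} with an added sensor error:
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad 0\le t<T.
\end{equation}
Here $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^r$ and $w_t\in\R^e$. The learner knows $C$ and the defense filter $E$, but not $A,B,D$. The sensor error $v$ may depend on the whole trajectory, and $v=0$ gives the original model.

\begin{assumption}[Full column rank]\label{as:rank}
$\operatorname{rank}(CE)=e$.
\end{assumption}

\begin{assumption}[Inputs and attacks]\label{as:attack}
The inputs are independent $\mathcal N(0,\sigma^2I_m)$ vectors. There is a filtration $(\cF_t)$ such that $x_0$ and all inputs are $\cF_0$-measurable. The attack $w_t$ and its indicator $\xi_t$ are $\cF_{t+1}$-measurable, $\xi_t\sim\mathrm{Bernoulli}(p)$ is independent of $\cF_t$, and $w_t=0$ whenever $\xi_t=0$. Moreover, $0<p<0.5$.
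\end{assumption}

Thus the attacker may know future inputs, but not future attack times. We write $\beta:=1-2p$.

Fix $k\ge2$. The Markov parameter matrix and its counterpart for the attack are
\[
G^*:=[D~~CB~\dots~CA^{k-2}B],\qquad F^*:=[CE~~CAE~\dots~CA^{k-2}E].
\]
For $t\in\cT:=\{k-1,\dots,T-1\}$, let
\[
\U_t:=[u_t;\dots;u_{t-k+1}],\quad \W_t:=[w_{t-1};\dots;w_{t-k+1}],\quad \Z_t:=[y_t;\dots;y_{t-k+1};\U_t].
\]
Unrolling \eqref{sys} gives
\begin{equation}\label{fir}
y_t=G^*\U_t+F^*\W_t+\zeta_t,\qquad \zeta_t:=CA^{k-1}x_{t-k+1}+v_t.
\end{equation}
The constrained $\ell_2$-norm estimator of \citet{kl26b} is
\begin{equation}\label{orig}
\min_{H,J}\ \sum_{t\in\cT}\|Hy_t-J\U_t\|\quad\text{s.t.}\quad HCE=I_e .
\end{equation}
We call the system \emph{separable} if $H^*F^*=[I_e~0~\dots~0]$ for some $H^*$. By their Lemma~2, this is their subspace separability condition with $s=k-1$. Our estimator can also use past outputs to recover the attack.

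\begin{definition}[Decoder]
A decoder is a matrix $\Theta\in\R^{e\times k(r+m)}$ whose first $e\times r$ block $H_0$ satisfies $H_0CE=I_e$. The remainder of a decoder $\Theta^*$ is $\zeta'_t:=\Theta^*\Z_t-w_{t-1}$.
\end{definition}

The next lemma gives two cases in which both remainders are small.

\begin{lemma}\label{lem:rem}
Suppose that Assumption~\ref{as:rank} holds and $\|A^t\|\le\psi\rho^t$ for all $t$, where $0<\rho<1$. Suppose also that either
\begin{itemize}
\item[(a)] the system is separable, or
\item[(b)] some $M$ satisfies $MCE=E$ and $\|((I-MC)A)^t\|\le\psi\rho^t$ for all $t$.
\end{itemize}
Then there is a decoder $\Theta^*$ such that
\[
\|\Theta^*\|,\ \|[G^*~F^*]\|\le c_*,\qquad |\zeta|_2,\ |\zeta'|_2\le c_*(\rho^k|x|_2+|v|_2).
\]
The constant $c_*$ depends only on the system matrices, $\psi$, $\rho$, and $\|H^*\|$ or $\|M\|$.
\end{lemma}

Condition (b) is the usual condition for an unknown-input observer \citep[cf.][]{hautus}, and it does not depend on $k$.

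We now define the two-stage estimator. Besides $p$, it takes a norm bound $\Gamma\ge1$ and an error level $\varepsilon>0$. Let $\Pi$ be the orthogonal projector onto $\operatorname{Im}(CE)^\perp$, and let $\phi_t$ be $\Z_t$ with $y_t$ replaced by $\Pi y_t$. Set
\[
\gamma:=\frac{16\sqrt{kT}\,\varepsilon}{\beta},\qquad \Sigma:=\gamma^2I+\sum_{t\in\cT}\phi_t\phi_t^\top,\qquad \omega_t:=\|\Sigma^{-1/2}\phi_t\|.
\]
The first stage is a weighted version of \eqref{orig}:
\begin{equation}\label{stage1}
\hat\Theta\in\arg\min\Big\{\sum_{t\in\cT}\omega_t\|\Theta\Z_t\|:\ \Theta\text{ is a decoder},\ \|\Theta\|\le\Gamma\Big\}.
\end{equation}
It gives the attack estimates $\hat w_{t-1}:=\hat\Theta\Z_t$. We stack them into $\hat\W_t$ for $t\in\cT':=\{2k,\dots,T-1\}$. The second stage uses them as regressors:
\begin{equation}\label{stage2}
[\hat G~\hat F]\in\arg\min\Big\{\sum_{t\in\cT'}\|y_t-G\U_t-F\hat\W_t\|^2:\ \|[G~F]\|\le\Gamma\Big\}.
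\end{equation}
Both programs are convex, and neither discards attacked samples.

Finally, for a number $b\ge\max\{\sigma,\varepsilon\}$, define the event
\[
\cE_b:=\{\|u_t\|,\|w_t\|,\|y_t-v_t\|\le b\ \text{ for all }t<T\}.
\]
If $A$ is stable and $x_0$ and the attacks are uniformly sub-Gaussian, a union bound shows that $\max_t\|x_t\|$ and $b$ can be taken of order $\sqrt{\log(3T/\delta)}$ with probability $1-\delta$. We say that a statement holds \emph{with confidence $1-\delta$ on $\cE$} if the probability that $\cE$ occurs and the statement fails is at most $\delta$.

\section{Theoretical Analysis and Main Results}\label{sec:analysis}

We first bound how much of the input an attacker can cancel. We then derive the estimation guarantees and construct an attack that matches them. Assumptions~\ref{as:rank} and~\ref{as:attack} are in force in Sections~\ref{sec:prelim} and~\ref{sec:main}. For $q\in\{1,2\}$, define
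\[
\Lambda_q:=\exp\Big(\sqrt{\frac{2ek\lambda}{q}}+\frac{e\lambda}{q}\Big),\qquad \kappa_q:=\frac{\sigma}{3000\,(ek^2)^{1/q}\Lambda_q}.
\]
Given $\delta\in(0,1]$, our condition on the horizon is
\begin{equation}\label{time}
T\ge c\,k^4(m+r)^2\,(b/\varepsilon)^q\log(3T/\delta),
\end{equation}
where $c$ is a sufficiently large absolute constant.

\subsection{Preliminary Bounds on Excitation}\label{sec:prelim}

The first lemma measures the attacker's power by a determinant. Each time step lowers its logarithm by at most $2e\lambda/q$, whatever the effect of the attack on later outputs.

\begin{lemma}\label{lem:det}
Let $q\in\{1,2\}$ and let $\Phi_0,\dots,\Phi_{N-1}\in\R^{L\times e}$ be deterministic. There is a deterministic matrix $P$ with $0\prec P\preceq I_L$ and $\log\det P\ge-2eN\lambda/q$ such that, for every $t$ and every $\cF_t$-measurable $a\in\R^L$,
\[
\E\Big[\Big\|a+\sum_{j=0}^{N-1}\Phi_jw_{t+j}\Big\|^q\,\Big|\,\cF_t\Big]\ge(a^\top Pa)^{q/2}.
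\]
\end{lemma}

The rate $\lambda/q$ is the $q$-th moment control capacity of a scalar erasure channel \citep{elia,ranade}. An attacker may spend all of this capacity on a narrow frequency band. The next lemma limits the gain from doing so with $k$ lags, and it is the source of the square root. Its proof follows the method of \citet{dubinin}, and we do not claim the inequality as new.

\begin{lemma}\label{lem:koebe}
Every real trigonometric polynomial $\varphi\ge1$ of degree at most $k$ satisfies
\[
\tfrac12\log\max\varphi\le\sqrt{k\,\cI(\varphi)}+\tfrac12\cI(\varphi).
\]
\end{lemma}

Together, these lemmas give an excitation bound that uses no run of clean steps.

\begin{lemma}\label{lem:pe}
Let $q\in\{1,2\}$ and suppose that \eqref{time} holds. With confidence $1-\delta/2$ on $\cE_b$, all matrices $K,Q$ of compatible sizes satisfy
\[
|K\U+Q\W|_{q,\cT'}\ge\kappa_q\|K\|-\varepsilon\|[K~Q]\|.
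\]
\end{lemma}

We also need the attack times to be a representative subsample of any predictable sequence. \citet{chen} use the same principle in robust regression.

\begin{lemma}\label{lem:sub}
Let $\chi_t\in\R^d$ be $\cF_{t-1}$-measurable for $t\in\cT$, and let $R>0$. With confidence $1-\delta/2$ on $\{\max_t\|\chi_t\|\le R\}$, all matrices $M_1,M_2$ with $d$ columns satisfy
\[
\sum_{t\in\cT}\Big(1-2\xi_{t-1}-\frac\beta2\Big)\|M_1\chi_t\|\,\|M_2\chi_t\|\ge-\mu\|M_1\|\|M_2\|,
\]
where $\mu:=16R^2d^2\log(6T/\delta)/\beta$.
\end{lemma}

\subsection{Main Finite-Sample Estimation Guarantees}\label{sec:main}

\begin{theorem}\label{thm:upper}
Suppose that $\|[G^*~F^*]\|\le\Gamma$, and let $\Theta^*$ be a decoder with $\|\Theta^*\|\le\Gamma$. When \eqref{time} holds with $q=2$, the estimator \eqref{stage1}--\eqref{stage2} satisfies
\[
\|\hat G-G^*\|=\cO\bigg(\frac{\Gamma^2k^{5/2}\sqrt{e(m+r)}}{1-2p}\,\exp\Big(\sqrt{ek\lambda}+\frac{e\lambda}2\Big)\,\frac\varepsilon\sigma\bigg)
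\]
with confidence $1-\delta$ on $\cE_b\cap\{|v|_2,|\zeta|_2,|\zeta'|_2\le\varepsilon\}$. The implied constant is absolute.
\end{theorem}

\begin{proof}
\textbf{Step 1 (recovering the attack).} All sums in this step are over $\cT$. Put
\[
d:=k(m+r),\qquad V:=\sqrt{kT}\,\varepsilon,\qquad \Delta:=\hat\Theta-\Theta^*.
\]
Then $\|\Delta\|\le2\Gamma$. The first block of $\Delta$ annihilates $CE$, so $\Delta\Z_t=\Delta\phi_t$. Define
\[
X^2:=\sum\|\Delta\phi_t\|^2,\qquad a_t:=\omega_t\|\Delta\phi_t\|,
\]
and note that $\sum\omega_t^2=\tr(\Sigma^{-1}\sum\phi_t\phi_t^\top)\le d$.

We have $\hat\Theta\Z_t=w_{t-1}+\zeta_t'+\Delta\phi_t$. Hence $\|\hat\Theta\Z_t\|-\|\Theta^*\Z_t\|$ is at least $\|\Delta\phi_t\|-2\|\zeta'_t\|$ if $\xi_{t-1}=0$, and at least $-\|\Delta\phi_t\|$ otherwise. Optimality of $\hat\Theta$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{opt}
\sum(1-2\xi_{t-1})a_t\le2\sqrt{dT}\,\varepsilon .
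\end{equation}

Let $\bar\phi_t$ be $\phi_t$ computed from $y-v$ in place of $y$. Since $\Pi CE=0$, it is a function of the inputs and of $x_0,\dots,x_{t-1}$, so it is $\cF_{t-1}$-measurable. Moreover, $\|\bar\phi_t\|^2\le2kb^2$ and $\sum\|\phi_t-\bar\phi_t\|^2\le V^2$. For $\bar a_t:=\|\Sigma^{-1/2}\bar\phi_t\|\|\Delta\bar\phi_t\|$, this implies
\begin{align}
\sum|a_t-\bar a_t|&\le\sum\Big(\|\Sigma^{-1/2}(\phi_t-\bar\phi_t)\|\|\Delta\phi_t\|+\|\Sigma^{-1/2}\bar\phi_t\|\|\Delta(\phi_t-\bar\phi_t)\|\Big)\notag\\
&\le\frac V\gamma X+\Big(\sqrt d+\frac V\gamma\Big)2\Gamma V\le\frac{\beta X}{16}+4\Gamma\sqrt d\,V.\label{pert}
\end{align}
Apply Lemma~\ref{lem:sub} with $\chi_t=\bar\phi_t$, $M_1=\Sigma^{-1/2}$ and $M_2=\Delta$. These matrices may depend on the data because the lemma is uniform. Condition \eqref{time} gives $\mu\le V^2/\beta$. Combining the lemma with \eqref{opt} and \eqref{pert}, we obtain
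\begin{equation}\label{suma}
\frac\beta2\sum a_t\le2\sqrt{dT}\,\varepsilon+\frac{2\Gamma\mu}\gamma+2\sum|a_t-\bar a_t|\le\frac{\beta X}8+11\Gamma\sqrt d\,V.
\end{equation}
We distinguish two cases.
\begin{itemize}
\item If $X<2\Gamma\gamma$, then $X\le32\Gamma V/\beta$.
\item If $X\ge2\Gamma\gamma$, then $\|\Delta\Sigma^{1/2}\|^2\le X^2+4\Gamma^2\gamma^2\le2X^2$. Thus $\|\Delta\phi_t\|\le2X\omega_t$, which gives $\sum a_t\ge X/2$. By \eqref{suma}, $X\le88\Gamma\sqrt d\,V/\beta$.
\end{itemize}
In both cases,
\[
|\hat w-w|_2\le\frac X{\sqrt T}+\varepsilon\le\varepsilon_1:=\frac{89\,\Gamma k\sqrt{m+r}}\beta\,\varepsilon.
\]

\textbf{Step 2 (separating the input from the attack).} Step 1 gives $|\hat\W-\W|_{2,\cT'}\le\sqrt k\,\varepsilon_1$. Since $[G^*~F^*]$ is feasible in \eqref{stage2},
\[
|y-\hat G\U-\hat F\hat\W|_{2,\cT'}\le\varepsilon+\Gamma\sqrt k\,\varepsilon_1.
\]
Let $K:=\hat G-G^*$ and $Q:=\hat F-F^*$. By \eqref{fir},
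\[
K\U_t+Q\W_t=(\hat G\U_t+\hat F\hat\W_t-y_t)+\hat F(\W_t-\hat\W_t)+\zeta_t.
\]
As $\|[K~Q]\|\le2\Gamma$, Lemma~\ref{lem:pe} yields $\kappa_2\|K\|\le2\varepsilon+2\Gamma\sqrt k\,\varepsilon_1+2\Gamma\varepsilon$. Substituting $\kappa_2$ and $\varepsilon_1$ proves the claim.
\end{proof}

The case $q=1$ of Lemma~\ref{lem:pe} applies to the unmodified estimator \eqref{orig}.

\begin{theorem}\label{thm:original}
Suppose that the system is separable, $\|F^*\|\le\Gamma$ and $\varepsilon\le\beta^2\kappa_1/6$. When \eqref{time} holds with $q=1$, every minimizer $(\hat H,\hat J)$ of \eqref{orig} satisfies
\[
\|\hat HG^*-\hat J\|=\cO\bigg(\frac{\Gamma ek^2(\|\hat H\|+\|H^*\|)}{(1-2p)^2}\,\exp\big(\sqrt{2ek\lambda}+e\lambda\big)\,\frac\varepsilon\sigma\bigg)
\]
with confidence $1-\delta$ on $\cE_b\cap\{|\zeta|_1\le\varepsilon\}$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $h:=\|\hat H\|+\|H^*\|$, $K:=\hat HG^*-\hat J$, $Q:=(\hat H-H^*)F^*$ and $d_t:=K\U_t+Q\W_t$. The residual of $(\hat H,\hat J)$ is $w_{t-1}+d_t+\hat H\zeta_t$, and that of the feasible pair $(H^*,H^*G^*)$ is $w_{t-1}+H^*\zeta_t$. By optimality,
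\[
\sum_{t\in\cT}(1-2\xi_{t-1})\|d_t\|\le\sum_{t\in\cT}\big(\|w_{t-1}+d_t\|-\|w_{t-1}\|\big)\le hT\varepsilon .
\]
The first block of $Q$ vanishes. Hence $d_t=M_1\chi_t$ for the $\cF_{t-1}$-measurable vector $\chi_t:=[\U_t;w_{t-2};\dots;w_{t-k+1};b]$ and a matrix with $\|M_1\|=\|[K~Q]\|$. Apply Lemma~\ref{lem:sub} with $R^2=2kb^2$ and with $M_2$ selecting the last coordinate. Since \eqref{time} gives $\mu\le bT\varepsilon/\beta$, we get
\[
\frac\beta2|d|_1\le h\varepsilon+\frac\varepsilon\beta\|[K~Q]\|.
\]
Lemma~\ref{lem:pe} and $\|Q\|\le h\Gamma$ now give
\[
\kappa_1\|K\|\le\frac{2h\varepsilon}\beta+\frac{3\varepsilon}{\beta^2}(\|K\|+h\Gamma).
\]
Because $3\varepsilon/\beta^2\le\kappa_1/2$, it follows that $\|K\|\le10h\Gamma\varepsilon/(\beta^2\kappa_1)$.
\end{proof}

\begin{remark}[No threshold at $p=1-\rho$]
Consider a fixed stable system with $v=0$ and with sub-Gaussian $x_0$ and attacks. If it is separable for all $k$, Lemma~\ref{lem:rem} allows $\varepsilon=\tilde\cO(\rho^k)$, and the hypothesis on $\varepsilon$ in Theorem~\ref{thm:original} holds for large $k$. The relative error $\|\hat HG^*-\hat J\|/\|\hat H\|$ is then $\rho^k\exp(\cO(\sqrt k))$ for every $p<0.5$ and $\rho<1$. The required horizon is $\rho^{-k}$ times a polynomial in $k$, compared with at least $\rho^{-2k}$ in \citet{kl26b}.

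Under the same separability, or under Lemma~\ref{lem:rem}(b), choosing $\rho^k\approx T^{-1/2}$ in Theorem~\ref{thm:upper} gives
\[
\|\hat G-G^*\|\le T^{-1/2}\exp\big(\cO(\sqrt{\log T})\big).
\]
For a sense of scale, take $p=0.4$, $\rho=0.9$, $e=1$ and $k=400$. Then $\rho^k\approx5\cdot10^{-19}$ and $(1-p)^{-(k-1)}>10^{88}$, while $\Lambda_1\approx10^9$ and $\Lambda_2\approx2\cdot10^6$.
\end{remark}

\subsection{A Matching Attack and the Sharp Exponent}

The attack uses a filter that nearly attains Lemma~\ref{lem:koebe}.

\begin{lemma}\label{lem:filter}
For every integer $\ell>6/\lambda$, there is a real polynomial $\Psi$ of degree at most $\ell$, with $\Psi(0)=1$ and no zeros in the closed unit disk, such that
\[
\sqrt{1-p}\,\max_{|z|=1}\frac1{|\Psi(z)|}<1-\frac1\ell,\qquad |\Psi(1)|\ge\frac{\exp(\sqrt{\ell\lambda-6})}{\sqrt{8\ell}}.
\]
\end{lemma}

We now allow the learner any \emph{input policy}: $u_t$ may depend on past data and private randomness, provided that $\E u_{t,i}^4\le3\sigma^4$ for all $t$ and $i$. Gaussian inputs satisfy this bound. The $\xi_t$ remain independent $\mathrm{Bernoulli}(p)$ variables, independent of $x_0$ and of the learner's randomness. An attack is \emph{causal} if $w_t$ is a function of $u_0,\dots,u_{t-1},\xi_0,\dots,\xi_t$ that vanishes when $\xi_t=0$.

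Let $\cS_0$ be any system \eqref{sys} and let $\mathbf h\in\R^r$ be a unit vector. Given $g_i\in\R$ and $f_i\in\R^e$, let $\cS_1$ be the system whose output is that of $\cS_0$ plus $\mathbf h\varsigma_t$, where
\begin{equation}\label{perturb}
\varsigma_t:=\sum_{i=2}^{k-1}\big(g_iu_{t-i,1}+f_i^\top w_{t-i}\big)
\end{equation}
and signals vanish at negative times. To realize $\cS_1$, append states started at zero with
\[
x'_{t+1}=w_t,\qquad x''_{t+1,i}=x''_{t,i+1}+f_{i+1}^\top x'_t+g_iu_{t,1}\quad(1\le i\le k-1),
\]
where $x''_{t,k}$, $f_k$ and $g_1$ are zero. Then $x''_{t,1}=\varsigma_t$. Setting $f=g=0$ realizes $\cS_0$, so the two systems can be given the same $C$, $D$, $E$ and spectrum.

\begin{theorem}\label{thm:lower}
Let $k\lambda\ge10e$ and $\eta>0$. There is $\varepsilon_0=\varepsilon_0(e,k,p,\eta,\sigma)>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there are coefficients with $\sum_i(g_i^2+\|f_i\|^2)\le1$ and a causal attack with entries in $[-\eta,\eta]$ such that, for every horizon, input policy and estimator,
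\[
\|\hat G-G^*\|\ge\frac1{16\sqrt k}\Big(\frac e{18k}\Big)^{3e/2}\exp\big(\sqrt{ek\lambda}\big)\,\frac\varepsilon\sigma
\]
holds with probability at least $15/32$ in one of two experiments: $\cS_0$ with $v=0$, or $\cS_1$ with a sensor error satisfying $|v|_2\le\varepsilon$. This remains true if $(\xi_t,w_t)$ is revealed to the learner after each step.
\end{theorem}

\begin{proof}
\textbf{Step 1 (the attack).} Let $\ell:=\lfloor(k-3)/e\rfloor-1$. Then $k/e-5\le\ell\le k/e$, and $\ell\lambda>6$ because $\lambda<\log2$. Take $\Psi$ from Lemma~\ref{lem:filter} and write $S:=1/\Psi=1+\sum_{i\ge1}S_iz^i$. We let $z$ act on sequences as the unit delay.

For a number $\alpha>0$ chosen below, put $\nu^{(0)}_t:=\alpha u_{t,1}$. For each channel $j=1,\dots,e$, define recursively
\[
\pi^{(j)}_t:=-\nu^{(j-1)}_{t-1}+\sum_{i\ge1}S_i\nu^{(j)}_{t-i},\qquad
\tilde w^{(j)}_t:=\frac{\xi_t}p\,\pi^{(j)}_t,\qquad
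\nu^{(j)}_t:=\tilde w^{(j)}_t-\pi^{(j)}_t .
\]
The first channel imitates the input, and each later channel corrects the error of the previous one. The $j$-th entry $w_t^{(j)}$ of the actual attack is $\tilde w^{(j)}_t$ if $|\tilde w^{(j)}_t|\le\eta$, and zero otherwise.

The recursion says that $\tilde w^{(j)}=-z\nu^{(j-1)}+S\nu^{(j)}$, or equivalently $\nu^{(j)}=\Psi\tilde w^{(j)}+z\Psi\nu^{(j-1)}$. Iterating gives
\begin{equation}\label{cascade}
\nu^{(e)}=\alpha z^e\Psi^eu_{\cdot,1}+\sum_{j=1}^ez^{e-j}\Psi^{e-j+1}\tilde w^{(j)}.
\end{equation}
Let $g_i$ and the $j$-th entry of $f_i$ be the coefficients of $z^i$ in
\[
g(z):=\vartheta\alpha z^{e+2}\Psi^e,\qquad f^{(j)}(z):=\vartheta z^{e-j+2}\Psi^{e-j+1}.
\]
These polynomials are divisible by $z^2$ and have degree at most $e(\ell+1)+2\le k-1$. Fix $\vartheta>0$ so that $\sum_i\|f_i\|^2=1/2$, and set $\alpha:=\varepsilon/(8\vartheta\sigma\ell^e)$. For small $\varepsilon$, we have $\sum_ig_i^2\le1/2$.

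\textbf{Step 2 (the perturbation is hidden).} We work in the experiment with $\cS_0$ and write $\|a\|_{(\tau)}:=(\E|a|_\tau^\tau)^{1/\tau}$. The operator norm of $S$ on square-summable sequences is $\max_{|z|=1}|S(z)|$, and its norm on bounded sequences is finite. By Lemma~\ref{lem:filter} and Riesz--Thorin interpolation, there is $\tau\in(2,4]$, depending only on $\ell$ and $p$, such that
\[
\sqrt{1-p}\,\|Sa\|_{(\tau)}\le(1-1/\ell)\|a\|_{(\tau)}\quad\text{for all }a.
\]
This holds on every finite horizon because $S$ is causal.

Since $\xi_t$ is independent of $\pi_t^{(j)}$ and $p\le1-p$,
\[
\E|\nu^{(j)}_t|^\tau=\big[(1-p)^\tau+(1-p)p^{\tau-1}\big]\E|\tilde w^{(j)}_t|^\tau\le(1-p)^{\tau-1}\E|\tilde w^{(j)}_t|^\tau.
\]
Thus $\|\nu^{(j)}\|_{(\tau)}\le\sqrt{1-p}\,\|\tilde w^{(j)}\|_{(\tau)}$, and consequently
\[
\|\tilde w^{(j)}\|_{(\tau)}\le\|\nu^{(j-1)}\|_{(\tau)}+(1-1/\ell)\|\tilde w^{(j)}\|_{(\tau)}.
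\]
All these norms are finite, since the horizon is finite. Induction on $j$ gives
\[
\|\nu^{(j)}\|_{(\tau)}\le\|\tilde w^{(j)}\|_{(\tau)}\le a_*:=3^{1/4}\alpha\sigma\ell^e\qquad(1\le j\le e).
\]
The clipping error therefore satisfies $\|w^{(j)}-\tilde w^{(j)}\|_{(2)}\le\eta^{1-\tau/2}a_*^{\tau/2}$. This is $o(\varepsilon)$ as $\varepsilon\to0$, uniformly in the horizon and the policy. By \eqref{perturb} and \eqref{cascade},
\[
\varsigma=\vartheta z^2\nu^{(e)}+\sum_jf^{(j)}(z)\big(w^{(j)}-\tilde w^{(j)}\big).
\]
Hence $\|\varsigma\|_{(2)}\le3^{1/4}\varepsilon/8+o(\varepsilon)\le\varepsilon/4$ for $\varepsilon\le\varepsilon_0$. By Markov's inequality, $|\varsigma|_2\le\varepsilon$ with probability at least $15/16$.

\textbf{Step 3 (two-point argument).} In the experiment with $\cS_1$, use the same attack rule. Set $v_t=-\mathbf h\varsigma_t$ as long as $\sum_{i\le t}\varsigma_i^2\le T\varepsilon^2$, and $v_t=0$ afterwards, so that $|v|_2\le\varepsilon$ always. Couple the experiments through the same $x_0$, $(\xi_t)$ and private randomness. By induction on $t$, they produce the same inputs, attacks and outputs on the event of Step 2, and hence the same estimate.

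The two Markov parameter matrices are at distance
\[
\Big(\sum_ig_i^2\Big)^{1/2}\ge\frac{|g(1)|}{\sqrt k}=\frac\varepsilon{8\sigma\sqrt k}\Big(\frac{|\Psi(1)|}\ell\Big)^e.
\]
In one of the experiments, the error is thus at least half of this distance with probability at least $15/32$. Finally, $\ell\lambda-6\ge k\lambda/e-10$ and $\sqrt8\exp(\sqrt{10})<18^{3/2}$. Lemma~\ref{lem:filter} therefore gives
\[
\frac{|\Psi(1)|}\ell\ge\Big(\frac e{18k}\Big)^{3/2}\exp\big(\sqrt{k\lambda/e}\big).\qedhere
\]
\end{proof}

To compare the two bounds, fix $r>e$, $\Gamma\ge2$ and $\eta>0$. Let $\mathcal C$ be the class of separable systems with
\[
x_0=0,\quad CA^{k-1}=0,\quad \|[G^*~F^*]\|\le\Gamma,\quad \|[H^*~~H^*G^*]\|\le\Gamma.
\]
These systems have no truncation error, so $v$ is the only source of error.

\begin{definition}[Minimax amplification]
A number $a$ is achievable if, for every sufficiently small $\varepsilon$, some horizon, input policy and estimator give $\|\hat G-G^*\|\le a\varepsilon/\sigma$ with probability at least $0.9$. This must hold for every system in $\mathcal C$, every causal attack with entries in $[-\eta,\eta]$, and every sensor error with $|v|_2\le\varepsilon$. The minimax amplification $\mathcal A$ is the infimum of the achievable numbers.
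\end{definition}

\begin{corollary}\label{cor:law}
If $k\lambda\ge10e$, then
\[
\big|\log\mathcal A-\sqrt{ek\lambda}\big|=\cO\Big(e\log\frac ke+\log\frac{\Gamma(m+r)}{1-2p}\Big).
\]
In particular, if $p$ is fixed, $k/e\to\infty$, and $\Gamma,m,r$ are polynomially bounded in $k$, then
\[
\log\mathcal A=(1+o(1))\sqrt{ek\log\tfrac1{1-p}}.
\]
\end{corollary}

\begin{proof}
For the upper bound, use Gaussian inputs and the decoder $\Theta^*=[H^*~0~\dots~0~{-H^*G^*}]$. Then $\zeta_t=v_t$ and $\zeta'_t=H^*v_t$. Uniformly over $\mathcal C$, the event $\cE_b$ has probability at least $0.95$ for some $b$ of order $\sqrt{\log T}$, so \eqref{time} holds for large $T$. Apply Theorem~\ref{thm:upper} with $\delta=0.05$ and with $\Gamma\varepsilon$ in place of $\varepsilon$.

For the lower bound, let $\cS_0$ have $A=0$, $B=0$, $D=0$, $E=I_e$ and $C=[I_e;0]$. Let $\mathbf h$ be the last coordinate vector. Both $\cS_0$ and $\cS_1$ belong to $\mathcal C$, with $H^*=[I_e~0]$, so Theorem~\ref{thm:lower} applies. In both bounds, the terms $\log k$ and $e$ are at most $e\log(k/e)$, since $k/e>14$.
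\end{proof}

\begin{remark}[Filter width and scope]
The attacker costs the learner about $\sqrt{ek\lambda}/\log2$ bits of sensor accuracy, so securing three quarters of the open channels halves this cost. The law concerns narrow filters: when $e$ exceeds a constant multiple of $\lambda k$, the factor $(1-p)^{-k}$ can be smaller than $\Lambda_q$. The lower bound concerns small nonzero sensor errors, and it says nothing about estimation when $v$ is known to vanish.
\end{remark}

\section{Conclusion}\label{sec:con}

We determined how much an attacker behind a defense filter of width $e$ can amplify small errors in the estimation of $k$ Markov parameters. The exponent is $\sqrt{ek\log(1/(1-p))}$ to first order. Convex estimation with white inputs attains it, and neither adaptive inputs nor direct observation of the attack can lower it. Because it is sublinear in $k$, any exponential decay of the truncation error suffices for convergence at every $p<0.5$. We do not know whether the extra factor $\sqrt2$ in the exponent of Theorem~\ref{thm:original} is necessary, or how the amplification behaves for bounded attacks when the sensor error is not small.

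\begin{thebibliography}{99}
\bibitem[Boufounos et al.(2008)]{boufounos} P. Boufounos, A.~V. Oppenheim and V.~K. Goyal. Causal compensation for erasures in frame representations. \emph{IEEE Trans. Signal Process.}, 56, 2008.
\bibitem[Chen et al.(2021)]{chen} S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. \emph{FOCS}, 2021. arXiv:2010.04157.
\bibitem[Dubinin(2002)]{dubinin} V.~N. Dubinin. Conformal mappings and inequalities for algebraic polynomials. \emph{St. Petersburg Math. J.}, 13:717--737, 2002.
\bibitem[Duren(1983)]{duren} P.~L. Duren. \emph{Univalent Functions}. Springer, 1983.
\bibitem[Elia(2005)]{elia} N. Elia. Remote stabilization over fading channels. \emph{Systems Control Lett.}, 54, 2005.
\bibitem[Grenander and Szeg\H{o}(1958)]{szego} U. Grenander and G. Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
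\bibitem[G\"unt\"urk(2003)]{gunturk} C.~S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56, 2003.
\bibitem[Hautus(1983)]{hautus} M.~L.~J. Hautus. Strong detectability and observers. \emph{Linear Algebra Appl.}, 50, 1983.
\bibitem[Kim and Lavaei(2025a)]{kl25a} J. Kim and J. Lavaei. System identification from partial observations under adversarial attacks. arXiv:2504.00244, 2025.
\bibitem[Kim and Lavaei(2025b)]{kl25b} J. Kim and J. Lavaei. Bridging batch and streaming estimations to system identification under adversarial attacks. arXiv:2509.15794, 2025 (revised version).
\bibitem[Kim and Lavaei(2026a)]{kl26a} J. Kim and J. Lavaei. System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288, 2026.
\bibitem[Kim and Lavaei(2026b)]{kl26b} J. Kim and J. Lavaei. Defense filters for robust learning of partially observed dynamical systems. arXiv:2610.21935, 2026.
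\bibitem[Krahmer et al.(2012)]{krahmer} F. Krahmer, R. Saab and R. Ward. Root-exponential accuracy for coarse quantization of finite frame expansions. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem[Matsuya et al.(1987)]{matsuya} Y. Matsuya et al. A 16-bit oversampling A-to-D conversion technology using triple-integration noise shaping. \emph{IEEE J. Solid-State Circuits}, 22, 1987.
\bibitem[Oymak and Ozay(2022)]{oymak} S. Oymak and N. Ozay. Revisiting Ho--Kalman-based system identification: Robustness and finite-sample analysis. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem[Ranade and Sahai(2019)]{ranade} G. Ranade and A. Sahai. Control capacity. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem[Sarkar et al.(2021)]{sarkar} T. Sarkar, A. Rakhlin and M.~A. Dahleh. Finite time LTI system identification. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[Schenato et al.(2007)]{schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S.~S. Sastry. Foundations of control and estimation over lossy networks. \emph{Proc. IEEE}, 95, 2007.
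\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:form}}

\subsection{Proof of Lemma \ref{lem:rem}}
\begin{proof}
The bounds on $[G^*~F^*]$ and $\zeta$ follow from stability and \eqref{fir}. In case (a), take $\Theta^*=[H^*~0~\dots~0~{-H^*G^*}]$, for which $\zeta'_t=H^*\zeta_t$.

In case (b), put $\bar A:=(I-MC)A$ and $\bar y:=y-v$, and let $H_0$ be the pseudoinverse of $CE$. Since $(I-MC)E=0$ and $H_0CE=I_e$,
\begin{align*}
x_t&=\bar Ax_{t-1}+(I-MC)Bu_{t-1}+M(\bar y_t-Du_t),\\
w_{t-1}&=H_0(\bar y_t-Du_t-CBu_{t-1}-CAx_{t-1}).
\end{align*}
Substituting the first identity $k-2$ times into the second gives
\[
w_{t-1}=\Theta^*\bar\Z_t-H_0CA\bar A^{k-2}x_{t-k+1},
\]
where $\bar\Z_t$ is $\Z_t$ computed from $\bar y$, and $\Theta^*$ is a decoder with first block $H_0$. The blocks of $\Theta^*$ decay geometrically in the lag, so the sum of their norms is bounded independently of $k$. Young's convolution inequality then bounds $|\Theta^*(\Z-\bar\Z)|_2$ by a constant times $|v|_2$, which proves the bound on $\zeta'$.
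\end{proof}

\section{Proofs in Section \ref{sec:analysis}}

We use the following classical facts \citep{szego,duren}. In the first two, $\varphi$ is a strictly positive trigonometric polynomial.
\begin{itemize}
\item \emph{Fej\'er--Riesz.} $\varphi(\theta)=|O(\exp(\mathrm i\theta))|^2$ for a polynomial $O$ of the same degree with no zeros in the closed unit disk and with $O(0)=\exp(\cI(\varphi)/2)$. If $\varphi$ is even, $O$ has real coefficients.
\item \emph{Szeg\H{o}.} The $L\times L$ Toeplitz matrix with symbol $\varphi$ has determinant at least $\exp(L\,\cI(\varphi))$.
\item \emph{Starlikeness.} If $F$ is analytic in a disk centered at $0$, $F(0)=0$, $F'(0)\ne0$ and $\operatorname{Re}(zF'/F)>0$, then $F$ is injective there.
\item \emph{Koebe.} If $F$ is analytic and injective in the unit disk and $F(0)=0$, then every value it omits has modulus at least $|F'(0)|/4$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:det}}
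\begin{proof}
Let $\tau:=(1-p)^{2/q}$ and $P_N:=I_L$. For $j=N-1,\dots,0$, let $\Pi_j$ be the orthogonal projector onto $\operatorname{Im}(P_{j+1}^{1/2}\Phi_j)$, and set
\[
P_j:=P_{j+1}^{1/2}\big(I-(1-\tau)\Pi_j\big)P_{j+1}^{1/2}.
\]
Since $\Pi_j$ has rank at most $e$, we have $0\prec P_j\preceq P_{j+1}$ and $\det P_j\ge\tau^e\det P_{j+1}$. Thus $P:=P_0$ satisfies the stated matrix bounds.

Let $a_j:=a+\sum_{i<j}\Phi_iw_{t+i}$, and define the $\cF_{t+j}$-measurable numbers
\[
\alpha_0:=\|(I-\Pi_j)P_{j+1}^{1/2}a_j\|,\qquad \alpha_1:=\|\Pi_jP_{j+1}^{1/2}a_j\|.
\]
The attack at time $t+j$ cannot change the first component, and it changes the second only if $\xi_{t+j}=1$. Therefore
\[
\|P_{j+1}^{1/2}a_{j+1}\|\ge\big\|\big(\alpha_0,(1-\xi_{t+j})\alpha_1\big)\big\|.
\]
Direct computation for $q=2$, and Jensen's inequality for $q=1$, give
\[
\E\big[\|P_{j+1}^{1/2}a_{j+1}\|^q\mid\cF_{t+j}\big]\ge(\alpha_0^2+\tau\alpha_1^2)^{q/2}=\|P_j^{1/2}a_j\|^q.
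\]
The claim follows from the tower rule.
\end{proof}

\subsection{Proof of Lemma \ref{lem:koebe}}
\begin{proof}
We may assume that $\max\varphi>1$. Let $O$ be the Fej\'er--Riesz factor of $\varphi$, with zeros $z_j$. By the minimum modulus principle, $|O|\ge1$ on the closed unit disk. On a disk of radius greater than one that contains no $z_j$, define $F(z):=zO(z)^{-2/k}$. Since $\operatorname{Re}\frac z{z-z_j}<\frac12$ for $|z|<|z_j|$,
\[
\operatorname{Re}\frac{zF'(z)}{F(z)}=1-\frac2k\sum_j\operatorname{Re}\frac z{z-z_j}>0.
\]
Hence $F$ is injective on that larger disk. It maps the open unit disk into itself, and $|F'(0)|=\exp(-\cI(\varphi)/k)$.

Let $z_*$ be a point of the unit circle at which $|O|$ is largest, and put $\alpha:=|F(z_*)|=(\max\varphi)^{-1/k}<1$. Multiply $F$ by a unimodular constant so that $F(z_*)=-\alpha$. By injectivity, $F$ omits $-\alpha$ on the open unit disk. The map $x\mapsto x/(1-x)^2$ is injective on that disk. Thus $F/(1-F)^2$ is injective there and omits $-\alpha/(1+\alpha)^2$. Koebe's theorem gives
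\[
\cosh^2\Big(\frac{\log\max\varphi}{2k}\Big)=\frac{(1+\alpha)^2}{4\alpha}\le\exp\Big(\frac{\cI(\varphi)}k\Big).
\]
To finish, apply
\[
\arccosh(\exp x)=x+\log\big(1+\sqrt{1-\exp(-2x)}\big)\le x+\sqrt{2x}
\]
with $x=\cI(\varphi)/(2k)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pe}}
\begin{proof}
Replace $w_t$ by zero whenever $\|w_t\|>b$. This preserves Assumption~\ref{as:attack} and changes nothing on $\cE_b$. Fix a unit vector $[g;f]$ with $g=[g_0;\dots;g_{k-1}]\neq0$, $g_i\in\R^m$, and put $d_t:=g^\top\U_t+f^\top\W_t$.

\textbf{Step 1 (one block).} Let $L:=ek^2$ and $N:=L+k-1\le2L$. Put $t_j:=2k+jN$ for $0\le j<n_b:=\lfloor(T-2k)/N\rfloor$. By \eqref{time}, $n_b\ge T/(2N)$. The vector $\mathbf d_j:=(d_t)_{t=t_j+k-1}^{t_j+N-1}\in\R^L$ is $\cF_{t_j+N}$-measurable and has the form
\[
\mathbf d_j=\cG\mathbf u_j+\sum_{i=0}^{N-1}\Phi_iw_{t_j+i},\qquad \mathbf u_j:=[u_{t_j};\dots;u_{t_j+N-1}].
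\]
Here $\cG$ is the convolution matrix of $g$, and neither $\cG$ nor the $\Phi_i$ depend on $j$. Lemma~\ref{lem:det} provides $P$ such that
\begin{equation}\label{block}
\E[\|\mathbf d_j\|^q\mid\cF_{t_j}]\ge Y_j:=(\mathbf u_j^\top\cG^\top P\cG\mathbf u_j)^{q/2}.
\end{equation}
The $Y_j$ are independent, identically distributed and $\cF_0$-measurable.

Let $\theta_*:=\tr(P\cG\cG^\top)>0$. The positive definite matrix $\Xi:=P^{1/2}(I+\cG\cG^\top/\theta_*)P^{1/2}$ has trace at most $L+1$, so $\log\det\Xi\le\tr\Xi-L\le1$. Consequently,
\[
\log\det(I+\cG\cG^\top/\theta_*)\le\frac{2eN\lambda}q+1.
\]
The matrix on the left is Toeplitz, with symbol
\[
\varphi(\theta):=1+\frac1{\theta_*}\Big\|\sum_{j=0}^{k-1}g_j\exp(\mathrm ij\theta)\Big\|^2 .
\]
Szeg\H{o}'s inequality, together with $\lambda<\log 2$ and $k\ge2$, gives
\[
\cI(\varphi)\le\frac{2e\lambda}q\cdot\frac NL+\frac1L\le\frac{2e\lambda}q+\frac2k.
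\]
By Parseval's identity, $\max\varphi\ge\|g\|^2/\theta_*$. Lemma~\ref{lem:koebe} then yields $\log(\|g\|/\sqrt{\theta_*})\le\log\Lambda_q+2$, and so
\[
\sqrt{\theta_*}\ge\frac{\|g\|}{8\Lambda_q}.
\]
The Gaussian quadratic form $Y_j^{2/q}$ has mean $\sigma^2\theta_*$ and second moment at most $3\sigma^4\theta_*^2$. By the Paley--Zygmund inequality,
\[
\mathbb P(Y_j\ge y_*)\ge\frac3{16},\qquad y_*:=\Big(\frac{\sigma\|g\|}{16\Lambda_q}\Big)^q.
\]

\textbf{Step 2 (concentration).} Let $\cE_u:=\{\max_{t<T}\|u_t\|\le b\}\in\cF_0$ and $R:=(2kLb^2)^{q/2}$. Then $y_*\le R$, and $\|\mathbf d_j\|^q\le R$ on $\cE_u$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, inequality \eqref{block} gives
\[
\E[\exp(-\|\mathbf d_j\|^q/R)\mid\cF_{t_j}]\le\exp(-Y_j/(2R))\quad\text{on }\cE_u.
\]
We condition successively and then average over the inputs:
\[
\E\Big[\mathbf 1_{\cE_u}\exp\Big(-\frac1R\sum_j\|\mathbf d_j\|^q\Big)\Big]\le\Big(1-\frac{3y_*}{64R}\Big)^{n_b}\le\exp\Big(-\frac{n_by_*}{22R}\Big).
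\]
The definition of $\kappa_q$ gives $n_by_*/44\ge Ty_*/(176L)\ge T(\kappa_q\|g\|)^q$. Also, $\sum_{t\in\cT'}|d_t|^q\ge\sum_j\|\mathbf d_j\|^q$. By Markov's inequality,
\[
\mathbb P\big(\cE_u,\ |d|_{q,\cT'}<\kappa_q\|g\|\big)\le\exp\big(-T(\kappa_q\|g\|)^q/R\big).
\]
Now consider the inequality
\begin{equation}\label{point}
|d|_{q,\cT'}\ge\kappa_q\|g\|-\varepsilon/2 .
\end{equation}
It is trivial if $\kappa_q\|g\|\le\varepsilon/2$, which covers $g=0$. Otherwise it fails on $\cE_u$ with probability at most $\exp(-T(\varepsilon/b)^q/(8ek^3))$.

\textbf{Step 3 (uniformity).} On $\cE_b$, the function $|d|_{q,\cT'}-\kappa_q\|g\|$ is $2\sqrt k\,b$-Lipschitz in $[g;f]$. The unit sphere has a net of radius $\varepsilon/(4\sqrt k\,b)$ with at most $(12\sqrt k\,b/\varepsilon)^{k(m+e)}$ points. Since $e\le r$, and since \eqref{time} implies $12\sqrt k\,b/\varepsilon\le T$, a union bound gives \eqref{point} on the whole net with confidence $1-\delta/2$. By the Lipschitz bound and homogeneity,
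\[
|g^\top\U+f^\top\W|_{q,\cT'}\ge\kappa_q\|g\|-\varepsilon\|[g;f]\|\quad\text{for all }g,f.
\]
For matrices, take $g=K^\top a$ and $f=Q^\top a$, where $a$ is a unit vector with $\|K^\top a\|=\|K\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sub}}
\begin{proof}
Replace $\chi_t$ by zero when $\|\chi_t\|>R$, and rescale so that $R=1$. Replacing $M_i$ by $(M_i^\top M_i)^{1/2}$ and normalizing, we may assume that both matrices are $d\times d$ with norm at most one. Note that $1-2\xi_{t-1}-\beta/2=-2(\xi_{t-1}-p-\beta/4)$.

For a fixed pair, $a_t:=\|M_1\chi_t\|\|M_2\chi_t\|$ lies in $[0,1]$ and is $\cF_{t-1}$-measurable. Hoeffding's lemma gives
\[
\E[\exp(2\beta(\xi_{t-1}-p)a_t)\mid\cF_{t-1}]\le\exp(\beta^2a_t^2/2)\le\exp(\beta^2a_t/2).
\]
Hence $\sum_t(\xi_{t-1}-p-\beta/4)a_t$ exceeds $x$ with probability at most $\exp(-2\beta x)$.

Take a $1/T$-net of the spectral unit ball. It gives at most $(3T)^{2d^2}$ pairs, and rounding a pair to the net changes the sum by at most $2$. With probability at least $1-\delta/2$, every pair therefore has sum at most
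\[
2+\frac{2d^2\log(3T)+\log(2/\delta)}{2\beta}\le\frac{8d^2\log(6T/\delta)}\beta .
\]
Multiplying by $-2$ and undoing the normalization proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filter}}
\begin{proof}
Define $a\in(0,1)$ by $\ell\log(1/a)=\lambda/2-3/\ell$, and let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Then
\[
\varphi(\theta):=1+\frac1\ell\,\mathsf T_\ell\Big(\frac{\cos(\theta/2)}a\Big)^2
\]
is an even trigonometric polynomial of degree $\ell$. Let $O$ be its Fej\'er--Riesz factor and put $\Psi:=O/O(0)$.

For real $x$, let $\Omega(x):=\arccosh\max\{1,|x|\}$, so that $|\mathsf T_\ell(x)|\le\exp(\ell\,\Omega(x))$. Jensen's formula for $z^2-2xz+1$ gives $\Omega(x)=\frac1\pi\int_0^\pi\log|2x-2\cos\theta'|\,d\theta'$. Exchanging the two integrals, we find
\[
\frac1\pi\int_0^\pi\Omega\Big(\frac{\cos\theta}a\Big)d\theta=\log\frac1a+\frac1\pi\int_0^\pi\Omega(a\cos\theta')\,d\theta'=\log\frac1a.
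\]
It follows that
\[
\log O(0)=\tfrac12\cI(\varphi)\le\tfrac12\log\Big(1+\frac1\ell\Big)+\ell\log\frac1a\le\frac\lambda2-\frac5{2\ell}.
\]
On the unit circle $|O|\ge1$, so $\sqrt{1-p}/|\Psi|\le\exp(-5/(2\ell))<1-1/\ell$. The last step uses $\ell>6/\lambda>8$.

Finally, $O(0)\le\sqrt2$ and $\arccosh(\exp x)\ge\sqrt{2x}$ for $x\ge0$. Therefore
\[
|\Psi(1)|\ge\frac{\mathsf T_\ell(1/a)}{\sqrt{2\ell}}\ge\frac{\exp(\ell\arccosh(1/a))}{\sqrt{8\ell}}\ge\frac{\exp(\sqrt{\ell\lambda-6})}{\sqrt{8\ell}}.\qedhere
\]
\end{proof}

\end{document}
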